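# A short proof of uniform convergence for PEGASUS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Ng and Jordan [9], which states that polynomially many scenarios suffice to estimate the values of all policies in a class, provided that the dynamics are Lipschitz and of bounded pseudo-dimension and that the reward is Lipschitz. The proof rests on one observation: under these hypotheses, the policy class is effectively finite. We tabulate each policy's rounded one-step dynamics on a fixed grid. Sauer's lemma bounds the number of tables, and two policies with the same table earn nearly the same return on *every* scenario. Hoeffding's inequality and a union bound then give the theorem under its original hypotheses, with an explicit sample size.

## 1 Introduction

A common way to plan in a large Markov decision process (MDP) or partially observable MDP (POMDP) is to search a restricted class of policies for one that does well in simulation. This is sound when the simulated values are close to the true values uniformly over the class. Kearns, Mansour and Ng [6] gave such a guarantee for finite action spaces. For their PEGASUS method, which evaluates all policies on the same random numbers, Ng and Jordan [9, Theorem 3] gave one for arbitrary action spaces, assuming Lipschitz continuity and bounded pseudo-dimension. Bartlett and Tewari [3] later obtained guarantees from bounds on computation instead, and showed that bounded pseudo-dimension alone is not enough.

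The difficulty in Ng and Jordan's theorem is that its hypothesis concerns one step of the dynamics, while its conclusion concerns whole trajectories. Their proof, the only earlier one we know of, uses the theory of Haussler [4] and Pollard [10] to approximate the dynamics *on average*. Such an approximation depends on the distribution of the state, which changes with the time step and the policy. The proof therefore needs four results from [4]: an $L^1$ covering bound valid for all measures, a rule for products of function classes, a rule for their compositions, and a uniform law of large numbers for infinite classes.

We approximate the dynamics *everywhere* instead. A single finite set of policies, chosen before any scenario is drawn, then serves for all time steps and all scenarios, and none of those four results is needed. We use only Sauer's lemma, whose short proof is included, and Hoeffding's inequality for a single average.

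The ingredients are classical. Recording a Lipschitz function's rounded values on a grid goes back to Kolmogorov and Tikhomirov [7]. Counting rounded functions by means of the pseudo-dimension is a textbook technique [2, Chapter 12]; see [8, Section 3.3] for a recent use of grid thresholds. Our comparison of trajectories is the usual discrete Grönwall argument, often combined with a cover of a parameter space (e.g., [1, Appendix E]). What we add is the observation that these devices, applied to the one-step dynamics, prove the whole theorem.

Section 2 fixes notation, and Section 3 describes the discretization. Section 4 states the theorem, and Section 5 concludes. The complete proof is in Appendix A.

## 2 Preliminaries

We work in the setting of [9]. A (PO)MDP has state space $S=[0,1]^{d_S}$, an initial-state distribution $D$, an arbitrary action set $A$, a discount factor $\gamma\in[0,1)$, and a reward function $R:S\to[-R_{\max},R_{\max}]$. Its transitions are given by a **deterministic simulative model** $g:S\times A\times[0,1]^{d_P}\to S$: action $a$ in state $s$ leads to $g(s,a,p)$, where $p$ is uniform on $[0,1]^{d_P}$. We write
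$$n=d_S+d_P,\qquad V_{\max}=R_{\max}/(1-\gamma).$$

Let $\Pi$ be a class of policies $\pi:S\to A$. (Partial observability only restricts which maps belong to $\Pi$.) The **dynamics** of $\pi$ are the map $f_\pi:[0,1]^n\to S$ given by $f_\pi(s,p)=g(s,\pi(s),p)$. Its $i$-th coordinate is denoted $f_{\pi,i}$, and $\mathcal F_i=\{f_{\pi,i}:\pi\in\Pi\}$.

A **scenario** is a sequence $\omega=(s_0,p_0,p_1,\ldots)$ with independent entries, where $s_0\sim D$ and each $p_t$ is uniform on $[0,1]^{d_P}$. On this scenario, $\pi$ visits the states $s_{t+1}=f_\pi(s_t,p_t)$. The **value** of $\pi$ is $V(\pi)=\mathbf E\sum_{t\ge0}\gamma^tR(s_t)$.

Given $\epsilon>0$, the **horizon time** $H=H_\epsilon$ is the least integer $H\ge0$ with $\gamma^HV_{\max}\le\epsilon/2$. PEGASUS draws independent scenarios $\omega_1,\ldots,\omega_m$ and estimates $V(\pi)$ by
$$\hat V(\pi)=\frac1m\sum_{j=1}^mU_\pi(\omega_j),\qquad\text{where}\quad U_\pi(\omega)=\sum_{t=0}^{H}\gamma^tR(s_t).$$
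Summing geometric series gives
$$|U_\pi|\le V_{\max},\qquad |\mathbf E\,U_\pi-V(\pi)|\le\epsilon/2.\tag{1}$$

## 3 Discretization method

Fix a positive integer $K$, and let $G=\{1/K,2/K,\ldots,1\}$. Every point of $[0,1]^n$ is within $1/K$ of the grid $G^n$ in the maximum norm. Define the **table** of a policy $\pi$ to be the array of integers
$$\lfloor Kf_{\pi,i}(x)\rfloor,\qquad x\in G^n,\quad i=1,\ldots,d_S.$$
If $\pi$ and $\pi'$ have the same table, then
$$|f_{\pi,i}(x)-f_{\pi',i}(x)|\le1/K\qquad\text{for all }x\in G^n\text{ and all }i.\tag{2}$$

Tables are used only in the analysis, so the algorithm is unchanged. Since errors may grow geometrically along a trajectory, we will take $K$ exponentially large in $H$. We can afford this because the number of tables will be polynomial in $K$, and only its logarithm enters the sample size.

## 4 Main theoretical results

The theorem's hypotheses use the following two notions.

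**Definition (Pollard [10]).** The **pseudo-dimension** $\dim_P(\mathcal H)$ of a class $\mathcal H$ of real functions is the largest $k$ for which there are pairs $(x_1,\tau_1),\ldots,(x_k,\tau_k)$ such that every subset of $\{1,\ldots,k\}$ equals $\{j:h(x_j)\ge\tau_j\}$ for some $h\in\mathcal H$.

**Definition.** A real function $h$ has **Lipschitz bound** $B$ if $|h(x)-h(y)|\le B\|x-y\|_2$ throughout its domain.

A Lipschitz bound may always be increased, so, as in [9], we take $B\ge1$ and $B_R\ge R_{\max}$ below. We also take $\delta<1$ and $\epsilon<2V_{\max}$, since otherwise there is nothing to prove.

**Theorem 1 (Ng and Jordan [9, Theorem 3]).** *Suppose that, for each $i$, $\dim_P(\mathcal F_i)\le d$ and every member of $\mathcal F_i$ has Lipschitz bound $B$. Suppose also that $R$ has Lipschitz bound $B_R$. For any $\epsilon,\delta>0$ there is a number*
$$m_0=O\!\left(\mathrm{poly}\!\left(d,\frac{R_{\max}}\epsilon,\log\frac1\delta,\frac1{1-\gamma},\log B,\log\frac{B_R}{R_{\max}},d_S,d_P\right)\right)$$
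*such that, whenever $m\ge m_0$, with probability at least $1-\delta$,*
$$|\hat V(\pi)-V(\pi)|\le\epsilon\qquad\text{for all }\pi\in\Pi.\tag{3}$$

Our proof gives the explicit value
$$m_0=\frac{32V_{\max}^2}{\epsilon^2}\left(d\,d_S(n+1)\ln(K+1)+\ln\frac2\delta\right),\qquad K=\left\lceil\frac{8\sqrt n\,B_R\,(4B\sqrt n)^H}{(1-\gamma)\,\epsilon}\right\rceil.\tag{4}$$

**Corollary 2 ([9, Corollary 4]).** *In the setting of Theorem 1, with probability at least $1-\delta$, every maximizer $\hat\pi$ of $\hat V$ over $\Pi$ satisfies $V(\hat\pi)\ge\sup_{\pi\in\Pi}V(\pi)-2\epsilon$.*

Indeed, (3) gives $V(\hat\pi)\ge\hat V(\hat\pi)-\epsilon\ge\hat V(\pi)-\epsilon\ge V(\pi)-2\epsilon$ for every $\pi\in\Pi$.

**Remark.** The theorem in [9] does not specify its polynomial, and the two proofs yield different ones. Up to logarithmic factors, (4) is $d\,d_S(d_S+d_P)R_{\max}^2/(\epsilon^2(1-\gamma)^3)$. Following the unoptimized estimates in [9, Appendix B] gives $d\,d_SR_{\max}^2/(\epsilon^2(1-\gamma)^4)$. Thus we save a factor of $1/(1-\gamma)$ and pay a factor of $d_S+d_P$.

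## 5 Conclusions

We have reduced uniform convergence for PEGASUS to the case of finitely many policies. Bounded pseudo-dimension limits the number of tables, and Lipschitz continuity makes policies with the same table nearly interchangeable. Both facts are deterministic, and probability is needed only for finitely many averages.

## References

[1] V. Abadie, C. Hutter, and H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.

[2] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] P. L. Bartlett and A. Tewari. Sample complexity of policy search with known dynamics. In *Advances in Neural Information Processing Systems 19*, pages 97–104, 2007.

[4] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150, 1992.

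[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems 12*, 2000.

[7] A. N. Kolmogorov and V. M. Tikhomirov. $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

[8] J. Lange, C. Marcussen, and A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.

[9] A. Y. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*, 2000. arXiv:1301.3878.

[10] D. Pollard. *Empirical Processes: Theory and Applications*. Institute of Mathematical Statistics, 1990.

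[11] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

## Appendix A: Proof of Theorem 1

We need two standard facts. The first is a weak form of Sauer's lemma [11], due also to Shelah and to Vapnik and Chervonenkis, and we include its usual proof. A family $\mathcal C$ of sets **shatters** a set $T$ if every subset of $T$ equals $C\cap T$ for some $C\in\mathcal C$.

**Lemma 3.** *If a family $\mathcal C$ of subsets of an $r$-element set shatters no set of more than $d$ elements, then $|\mathcal C|\le(r+1)^d$.*

**Proof.** If $r=0$ or $d=0$, then $|\mathcal C|\le1$, since two distinct members would shatter a point. Otherwise we use induction on $r$. Fix a point $z$, let $\mathcal C'=\{C\setminus\{z\}:C\in\mathcal C\}$, and let $\mathcal C''$ consist of those $C\in\mathcal C'$ for which both $C$ and $C\cup\{z\}$ lie in $\mathcal C$. If $\mathcal C'$ shatters $T$, so does $\mathcal C$. If $\mathcal C''$ shatters $T$, then $\mathcal C$ shatters $T\cup\{z\}$, so $|T|\le d-1$. Hence $|\mathcal C|=|\mathcal C'|+|\mathcal C''|\le r^d+r^{d-1}\le(r+1)^d$. □

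**Lemma 4 (Hoeffding [5]).** *The average of $m$ i.i.d. random variables with values in $[-M,M]$ differs from its mean by more than $\eta>0$ with probability at most $2\exp(-m\eta^2/(2M^2))$.*

**Proof (of Theorem 1).** Take $K$ and $m_0$ from (4). We count the tables, compare policies that share a table, and then apply Lemma 4 to one policy per table.

**Part I: Counting the tables.** Fix $i$. For each $\pi\in\Pi$, consider the set
$$C_\pi=\{(x,\tau)\in G^n\times G:\ f_{\pi,i}(x)\ge\tau\}.$$
It determines the entries of the table for coordinate $i$, because $\lfloor Kf_{\pi,i}(x)\rfloor$ is the number of $\tau$ with $(x,\tau)\in C_\pi$. By the definition of pseudo-dimension, the sets $C_\pi$ shatter no set of more than $d$ pairs. By Lemma 3, there are at most $(K^{n+1}+1)^d\le(K+1)^{d(n+1)}$ of them. Multiplying over the $d_S$ coordinates, the number $N$ of tables satisfies
$$N\le(K+1)^{d\,d_S(n+1)}.\tag{5}$$

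**Part II: Comparing policies with the same table.** Let $L=B\sqrt n\ge1$. With respect to the maximum norm, each $f_{\pi,i}$ is $L$-Lipschitz and $R$ is $\sqrt nB_R$-Lipschitz.

Suppose $\pi$ and $\pi'$ have the same table. Run both on any one scenario $\omega$, obtaining states $s_t$ and $s'_t$, and let $e_t=\|s_t-s'_t\|_\infty$. Choose a grid point $x\in G^n$ within $1/K$ of $(s_t,p_t)$. It is then within $e_t+1/K$ of $(s'_t,p_t)$. By (2), for each $i$,
$$
\begin{aligned}
|f_{\pi,i}(s_t,p_t)-f_{\pi',i}(s'_t,p_t)|
&\le|f_{\pi,i}(s_t,p_t)-f_{\pi,i}(x)|+\frac1K+|f_{\pi',i}(x)-f_{\pi',i}(s'_t,p_t)|\\
&\le\frac LK+\frac1K+L\left(e_t+\frac1K\right).
\end{aligned}
$$
Thus $e_{t+1}\le L(e_t+3/K)$. Since $e_0=0$, induction gives $e_t\le(4L)^t/K$. By the choice of $K$,
$$|U_\pi(\omega)-U_{\pi'}(\omega)|\le\sum_{t=0}^H\gamma^t\sqrt nB_R\,e_t\le\frac{\sqrt nB_R(4L)^H}{(1-\gamma)K}\le\frac\epsilon8\qquad\text{for every }\omega.\tag{6}$$

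**Part III: The union bound.** Before drawing the scenarios, choose one representative policy for each of the $N$ tables. By Lemma 4 and (1), the probability that some representative $\pi'$ has $|\hat V(\pi')-\mathbf E\,U_{\pi'}|>\epsilon/4$ is at most
$$2N\exp\!\left(-\frac{m\epsilon^2}{32V_{\max}^2}\right).$$
By (4) and (5), this is at most $\delta$ when $m\ge m_0$. Outside this event, take any $\pi\in\Pi$ and let $\pi'$ be the representative of its table. By (6) and (1),
$$
\begin{aligned}
|\hat V(\pi)-V(\pi)|
&\le|\hat V(\pi)-\hat V(\pi')|+|\hat V(\pi')-\mathbf E\,U_{\pi'}|+|\mathbf E\,U_{\pi'}-\mathbf E\,U_\pi|+|\mathbf E\,U_\pi-V(\pi)|\\
&\le\frac\epsilon8+\frac\epsilon4+\frac\epsilon8+\frac\epsilon2=\epsilon,
\end{aligned}
$$
which is (3).

It remains to check the size of $m_0$. The quantity rounded up in (4) is at least $2$, so $K+1$ is at most twice that quantity. Together with $\gamma\le e^{-(1-\gamma)}$, this gives
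$$\ln(K+1)\le H\ln(4B\sqrt n)+\ln\frac{B_R}{R_{\max}}+\ln\frac{16\sqrt n\,V_{\max}}{\epsilon},\qquad H\le1+\frac1{1-\gamma}\ln\frac{2V_{\max}}\epsilon.$$
Since $V_{\max}/\epsilon=(R_{\max}/\epsilon)/(1-\gamma)$ and $n=d_S+d_P$, the number $m_0$ is bounded by a polynomial in the quantities listed in the theorem. □
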